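# Exact Computation of the Jordan Chains of Any Integer Matrix in Almost Cubic Bit Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Las Vegas algorithm is proposed that computes, for any integer matrix of order $n$, the Frobenius normal form with a transformation matrix, and the Jordan chains associated to all supplied irreducible factors of the characteristic polynomial. For every fixed $\varepsilon>0$, it uses an expected number of $O(n^{3+\varepsilon}\beta^{1+\varepsilon})$ bit operations, where $\beta$ is essentially the bit length of the entries plus $\log n$. No assumption is made on the Jordan structure. The exponent 3 is optimal, since explicitly written Jordan chains can require $\Omega(n^3\beta)$ bits. The method constructs a Jordan-Krylov basis of small total size by fraction-free elimination and lattice reduction. The cost bound uses the recent theorem that the dual exponent of matrix multiplication is at least $1/2$.

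## 1. Introduction

Canonical forms and generalized eigenspaces are basic objects of exact linear algebra. If every field operation has unit cost, the Frobenius normal form and a transformation matrix can be computed in essentially the time of one matrix product (Giesbrecht, 1995; Eberly, 2000; Storjohann, 2001; Neiger et al., 2024). Over the integers the numbers grow, and much less is known.

Let $A=(a_{ij})$ be an integer matrix of order $n\ge2$, and let $\beta$ be the least integer with
$$2^\beta\ge 2n\max\{1,\max|a_{ij}|\}.$$
Kaltofen and Villard (2004) compute the Frobenius form alone by a Monte Carlo algorithm in $(n^{2.698}\beta)^{1+o(1)}$ bit operations. For a transformation matrix, the best bound we know in the literature is due to Giesbrecht and Storjohann (2002). It is $\tilde O(n^5\beta+n^4\beta^2)$ bit operations, and the entries have $\tilde O(n^2\beta)$ bits. Dey et al. (2023) build their algorithm for the approximate Jordan form on this result.

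Tajima et al. (2022) introduced the *Jordan-Krylov basis*. From such a basis they obtain the Jordan chains for an irreducible factor $f(\lambda)$ of the characteristic polynomial $\chi_A(\lambda)$, as vectors of polynomials in a symbol $\lambda$ that stands for any root of $f$. Their analysis counts field operations under assumptions on the Jordan structure. Their experiments show coefficients with thousands of digits for $n=200$.

In this paper, we determine the exponent of the bit complexity of computing Jordan chains in this representation.

**Theorem 1.** *Fix $\varepsilon>0$. There is a Las Vegas algorithm that, for any $A\in\mathbb Z^{n\times n}$, computes the following in an expected number of $O(n^{3+\varepsilon}\beta^{1+\varepsilon})$ bit operations.*

1. *The Frobenius form $F$ of $A$ and a nonsingular integer matrix $T$ with $AT=TF$.*
2. *For every $f$ in a supplied list of distinct monic irreducible factors of $\chi_A$, a Jordan-Krylov basis of $\ker f(A)^n$ and a complete set of Jordan chains associated to the roots of $f$. The components of the chains are polynomials in $\mathbb Z[\lambda]$ of degree less than $\deg f$.*

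*Every integer in the output has $O(n\beta)$ bits. The implied constants depend only on $\varepsilon$.*

The list may contain all the irreducible factors. As in Tajima et al. (2022), the factors are part of the input, and the cost of factoring is not counted. The following proposition shows that the exponent cannot be lowered for explicit output.

**Proposition 2.** *For every even $n\ge4$ and every integer $b\ge\log_2 n$, there is an integer matrix of order $n$, with integer eigenvalues and entries at most $2^b$, for which every rational Jordan basis, written as fractions in binary, takes $\Omega(n^3b)$ bits.*

Our method has three parts. First, a fraction-free formula gives generators with $O(n\beta)$ bits for all the Frobenius blocks. We use it for the blocks of order greater than about $\sqrt n$, of which there are few. Second, we show that most of the remaining blocks have much shorter generators, and we find them by lattice reduction in dimension $O(\sqrt n)$. Third, the resulting basis is small enough that all its Krylov iterates can be computed by matrix products with one dimension near $\sqrt n$. Such products have exponent 2 by a theorem of Uznański (2026) and Amanov et al. (2026), which extends the method of OpenAI (2026).

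This paper is organized as follows. In Section 2, we reduce the problem to finding one Jordan-Krylov basis of the whole space. In Section 3, we prove that short generators exist. In Section 4, we present the algorithm and prove its correctness. In Section 5, we analyze its time complexity and prove Theorem 1 and Proposition 2. Earlier work behind each step is credited where it is used.

## 2. Generalized eigenvectors and Jordan chains

Let $E$ be the identity matrix and $\nu=\lceil\sqrt n\,\rceil$. The *length* of an integer vector, matrix or polynomial is the largest bit length of its entries. We have $\|A\|_\infty\le2^{\beta-1}$ and $\log_2n\le\beta$. The notation $\tilde O$ hides logarithmic factors. We write $O^*(X)$ for a cost that can be made $O(X(n\beta)^\varepsilon)$ for each fixed $\varepsilon>0$. Fast arithmetic on integers and polynomials is used freely (von zur Gathen and Gerhard, 2013).

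Let $s_1,\dots,s_r\in\mathbb Z[\lambda]$ be the nonconstant invariant factors of $A$, with $s_{i+1}\mid s_i$. Put $d_i=\deg s_i$ and $n_a=d_1+\dots+d_a$. For $W=[w_1\ \cdots\ w_r]$, define the square matrix
$$K(A,W)=[\,w_1\ Aw_1\ \cdots\ A^{d_1-1}w_1\mid\cdots\mid w_r\ Aw_r\ \cdots\ A^{d_r-1}w_r\,].$$

Let $L_A(w)$ be the span of $w,Aw,A^2w,\dots$. A finite set $\mathcal W$ is a *Jordan-Krylov basis* of a subspace if that subspace equals $\bigoplus_{w\in\mathcal W}L_A(w)$.

**Definition.** Vectors $w_1,\dots,w_r$ form a Jordan-Krylov basis *of Frobenius type* if $s_i(A)w_i=0$ for all $i$ and $T=K(A,W)$ is nonsingular.

In this case $\mathbb Q^n=\bigoplus_iL_A(w_i)$ and $AT=TF$. Put $\psi_s(\mu,\lambda)=(s(\mu)-s(\lambda))/(\mu-\lambda)$ and $\varphi_i(\lambda)=\psi_{s_i}(A,\lambda E)w_i$. Then
$$(\lambda E-A)\varphi_i(\lambda)=s_i(\lambda)w_i. \tag{1}$$
Differentiating such an identity is a classical way to obtain Jordan chains (cf. Gantmacher, 1959).

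**Lemma 3.** *Let $w_1,\dots,w_r$ be of Frobenius type. Let $f$ be an irreducible factor of $\chi_A$, with multiplicity $\ell_i$ in $s_i$. For $1\le k\le\ell_i$, put*
$$p_i^{(k)}(\lambda)=\frac1{(k-1)!}\frac{d^{k-1}\varphi_i}{d\lambda^{k-1}}\ \operatorname{rem}\ f .$$

1. *For each root $\alpha$ of $f$, the sets $\{p_i^{(\ell_i)}(\alpha),\dots,p_i^{(1)}(\alpha)\}$ with $\ell_i>0$ are Jordan chains. Together they form a basis of the generalized eigenspace of $\alpha$.*
2. *The vectors $(s_i/f^{\ell_i})(A)w_i$ with $\ell_i>0$ form a Jordan-Krylov basis of $\ker f(A)^n$. Each is the coefficient of $\lambda^{\ell_i\deg f-1}$ in $\varphi_i\operatorname{rem}f^{\ell_i}$.*

*Proof.* Comparing Taylor coefficients of (1) at $\alpha$ gives $(A-\alpha E)p_i^{(k)}(\alpha)=p_i^{(k-1)}(\alpha)$ for $k\le\ell_i$, with $p_i^{(0)}=0$. Moreover, $p_i^{(1)}(\alpha)=(s_i/(\lambda-\alpha))(A)w_i\ne0$. The chain is therefore independent. It spans the generalized eigenspace of $\alpha$ in $\mathbb C\otimes L_A(w_i)$, which has dimension $\ell_i$.

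The vector $(s_i/f^{\ell_i})(A)w_i$ generates the $f$-primary part of $L_A(w_i)$. By (1), $\varphi_i/s_i=\sum_{k\ge0}A^kw_i\lambda^{-k-1}$. Hence this vector is the coefficient of $\lambda^{-1}$ in $\varphi_i/f^{\ell_i}$, which proves the last assertion. ∎

## 3. Short generators of Krylov vector spaces

Put $Q=60n^2$. Let $U=[u_1\cdots u_r]$ and $V=[v_1\cdots v_r]$ have integer entries in $[0,Q)$. Put
$$K_U=K({}^tA,U),\qquad K_V=K(A,V),\qquad H={}^tK_UK_V.$$
Let $K_{U,a}$ and $K_{V,a}$ consist of the first $n_a$ columns, and let $H_a={}^tK_{U,a}K_{V,a}$. We call $(U,V)$ *regular* if every $H_a$ is nonsingular.

The product of the $\det H_a$ is a polynomial of degree at most $2n^2$ in the entries of $U$ and $V$. It is nonzero, as one sees by taking generators of the Frobenius blocks and of their duals. By the Schwartz–Zippel lemma, a uniformly random pair is regular with probability at least $1-2n^2/Q$.

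In this section, $(U,V)$ is regular. Define
$$M_a=\operatorname{im}K_{V,a},\qquad N_a=\ker{}^tK_{U,a},\qquad \Pi_a=E-K_{V,a}H_a^{-1}\,{}^tK_{U,a},$$
with $M_0=0$, $N_0=\mathbb Q^n$ and $\Pi_0=E$. Put
$$\tilde v_i=\Pi_{i-1}v_i,\qquad \rho_i(\lambda)=s_i(\lambda)\,{}^tu_i(\lambda E-A)^{-1}\tilde v_i .$$
The following splitting is standard (Giesbrecht, 1995; Eberly, 2000).

**Lemma 4.**

1. *$M_a$ and $N_a$ are $A$-invariant, and $\Pi_a$ is the projection onto $N_a$ along $M_a$.*
2. *The minimal annihilating polynomial of $\tilde v_i$ is $s_i$. We have $M_a=\bigoplus_{i\le a}L_A(\tilde v_i)$ and $N_a=\bigoplus_{i>a}L_A(\tilde v_i)$.*
3. *$\rho_i$ is a polynomial coprime to $s_i$.*

*If a prime $p$ divides no $\det H_a$, all these objects have reductions modulo $p$, and the three assertions hold for the reductions.*

*Proof.* The invariant factors of an invariant subspace divide the corresponding $s_i$. Hence a subspace generated by $a$ vectors under $A$ has dimension at most $n_a$, and in the case of equality its characteristic polynomial is $s_1\cdots s_a$. Since $\dim M_a=n_a$, we get $M_a=\sum_{i\le a}L_A(v_i)$, with this characteristic polynomial. The same argument for ${}^tA$ shows that $N_a$ is invariant. The nonsingularity of $H_a$ gives the rest of assertion 1.

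The $M_a$ increase and the $N_a$ decrease. Thus $M_i\cap N_{i-1}=\Pi_{i-1}M_i=L_A(\tilde v_i)$ is a complement of $M_{i-1}$ in $M_i$ and of $N_i$ in $N_{i-1}$. It is cyclic with characteristic polynomial $s_i$. This proves assertion 2, and shows that $\rho_i$ is a polynomial.

The Schur complement of $H_{i-1}$ in $H_i$ is the Hankel matrix $({}^tu_iA^{j+k}\tilde v_i)_{0\le j,k<d_i}$. It is nonsingular, so $\rho_i/s_i$ is in lowest terms.

Finally, let $p$ be as stated. The $\Pi_a$ are $p$-integral, and the Hankel matrices remain nonsingular modulo $p$. The matrix $K(A,[\tilde v_1\cdots\tilde v_r])$ is $K_V$ times a $p$-integral unit triangular matrix, so it is invertible modulo $p$. The three assertions therefore survive reduction. ∎

### 3.1. A fraction-free Jordan-Krylov basis

Let $U_a$ and $V_a$ consist of the first $a$ columns of $U$ and $V$. Put
$$B_a=A-V_a\,{}^tU_a .$$
This is an integer matrix of length $O(\beta)$. It preserves $M_a$ and agrees with $A$ on $N_a$. Let $\gamma_a$ be its characteristic polynomial on $M_a$, with $\gamma_0=1$. As a monic rational factor of $\chi_{B_a}$, it lies in $\mathbb Z[\lambda]$.

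A generic perturbation of rank $a$ is known to remove the $a$ largest blocks of each eigenvalue (Hörmander and Melin, 1994; Villard, 2000). We need an explicit form of this fact.

**Lemma 5.** *For $a\ge1$, we have $\gamma_a\equiv\rho_1\cdots\rho_a\pmod{s_a}$. In particular, $\gamma_a$ is coprime to $s_{a+1}$ for $0\le a<r$.*

*Proof.* Put $G={}^tU_a(\lambda E-A)^{-1}V_a$. Since $\chi_{B_a}=\chi_A\det(E+G)$, we have
$$\gamma_a=s_1\cdots s_a\det(E+G).$$
Write $\tilde v_j=v_j+\sum_{i<j}c_{ij}(A)v_i$ with $c_{ij}\in\mathbb Q[\lambda]$, and apply the corresponding unit triangular column operations to $E+G$. For any polynomial $c$, the matrices $c(\lambda)(\lambda E-A)^{-1}$ and $(\lambda E-A)^{-1}c(A)$ differ by a polynomial matrix. So the $(i,j)$ entry becomes ${}^tu_i(\lambda E-A)^{-1}\tilde v_j$ plus a polynomial. The first term vanishes for $i<j$, because $\tilde v_j\in N_{j-1}$.

Now multiply column $j$ by $s_j$. The result is a polynomial matrix with determinant $\gamma_a$. Modulo $s_a$, it is lower triangular with diagonal $\rho_1,\dots,\rho_a$. The last assertion follows from Lemma 4. ∎

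We obtain an analogue of the fraction-free elimination of Bareiss (1968), in which the $\rho_i$ play the role of pivots.

**Theorem 6.** *The vectors*
$$w_i=(\rho_1\cdots\rho_{i-1})(A)\,\tilde v_i\qquad(1\le i\le r)$$
*are integer vectors of length $O(n\beta)$, and form a Jordan-Krylov basis of Frobenius type. If $p$ divides no $\det H_a$, then $w_i$ and $\tilde v_i$ generate the same Krylov space modulo $p$.*

*Proof.* Let $a=i-1$. The matrix $\gamma_a(B_a)$ vanishes on $M_a$ and agrees with $\gamma_a(A)$ on $N_a$. Hence
$$\gamma_a(B_a)v_i=\gamma_a(A)\tilde v_i=w_i$$
by Lemma 5. The left side is integral, and $\|\gamma_a(B_a)\|_\infty\le(2\|B_a\|_\infty)^{n_a}$. The remaining assertions hold because $\rho_1\cdots\rho_{i-1}$ is coprime to $s_i$, over $\mathbb Q$ and modulo $p$. ∎

**Example.** Let every row of $A\in\mathbb Z^{3\times3}$ be $(1,2,-3)$, so that $s_1=\lambda^2$ and $s_2=\lambda$. With the unit vectors $e_j$, take $u_1=e_3$, $v_1=e_2$ and $u_2=v_2=e_1$. Then $\rho_1=2$, $\gamma_1=\lambda^2+2$ and $\tilde v_2={}^t(1,-1/2,0)$. Thus $w_1=e_2$ and $w_2=2\tilde v_2=(B_1^2+2E)e_1={}^t(2,-1,0)$. The Jordan chains are $\{e_2,\,{}^t(2,2,2)\}$ and $\{w_2\}$.

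### 3.2. Shorter generators for repeated invariant factors

The lengths of the vectors in Theorem 6 may add up to $\Theta(n^2\beta)$. Our algorithm can afford only about $n^{3/2}\beta$. The next lemma supplies the saving.

**Lemma 7.** *There is an absolute constant $\kappa\ge1$ with the following property. Let $s=s_{a+1}$ have degree $d$, let $g\ge1$ satisfy $gd\le n$, and put*
$$h=\lceil g/2\rceil,\qquad \beta_g=\lceil\kappa n\beta/g\rceil.$$
*Let $y_1,\dots,y_g$ be integer vectors with entries in $[0,Q)$. Call $c\in\mathbb Z[\lambda]^g$ short if*
$$z(c)=\sum_jc_j(A)\Pi_ay_j$$
*is an integer vector with $\|z(c)\|_\infty\le2^{\beta_g}$. Then, for every irreducible factor $f$ of $s$, there are $h$ short tuples that are linearly independent over $\mathbb Q[\lambda]/(f)$. They have degree $O(n)$ and length $O(n\beta)$.*

*Proof.* Put $B=B_a$. By Lemmas 4 and 5, $s(B)$ vanishes on $N_a$, while $s(B)$ and $f(B)$ are invertible on $M_a$.

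Fix a set $J$ of $h$ indices, and put $e=\lceil2n/h\rceil$. Consider the equation
$$s(B)\sum_{j\in J}c_j(B)y_j=0,\qquad \deg c_j<e. \tag{2}$$
It is a system of $n$ linear equations in at least $2n$ unknowns, with integer coefficients of length $O((e+d)\beta)=O(n\beta/g)$. By Siegel's lemma (Bombieri and Gubler, 2006, Lemma 2.9.1), it has a nonzero integer solution of length $O(n\beta/g)$.

Divide this solution by the largest power of $f$ that divides all its components. By Mignotte's factor bound, the length increases by $O(e)$. The quotient still satisfies (2), since the left side of (2) always lies in $M_a$, where $f(B)$ is injective. Call the quotient $c^J$, extended by zeros outside $J$.

The integer vector $\sum_jc^J_j(B)y_j$ has length $O(n\beta/g)$ and lies in $\ker s(B)=N_a$. Applying $\Pi_a$, which commutes with $B$, shows that it equals $z(c^J)$. Thus $c^J$ is short for a suitable $\kappa$. It is supported on $J$ and is nonzero modulo $f$.

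Suppose that the $c^J$ span, modulo $f$, a space of dimension at most $h-1$. The projection onto some set of at most $h-1\le g-h$ coordinates is injective on this space. Choosing $J$ disjoint from that set gives a contradiction. ∎

## 4. Computing a short Jordan-Krylov basis

### 4.1. Classes and batches

The indices with $d_i>\nu$ number fewer than $\nu$. We treat them by Theorem 6.

The other indices are divided into *classes*, which are maximal runs $s_{a+1}=\dots=s_b=s$ with $d=\deg s\le\nu$. Different classes have different degrees, so there are at most $\nu$ classes. The quotient $N_a/N_b$ is a free module of rank $b-a$ over $\mathbb Q[\lambda]/(s)$.

Each class is divided into *batches*. Start with $\mu=b-a$. While $\mu>0$, let $g$ be the largest power of two with $g\le\mu$ and $gd\le\nu$. Create a batch of *width* $g$, and decrease $\mu$ by $h=\lceil g/2\rceil$. This batch will produce $h$ generators.

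For each $g$, there are at most $6\nu$ batches of width $g$. Indeed, those with $2gd>\nu$ have $hd>\nu/4$, and the sum of $hd$ over all batches is at most $n$. Each of the others is created when $g\le\mu<2g$, which happens at most twice per class.

Each batch receives its own uniformly random vectors $y_1,\dots,y_g$ with entries in $[0,Q)$. For each batch and each irreducible $f\mid s$, fix $h$ tuples as in Lemma 7, and fix an $h\times h$ minor of them that is not divisible by $f$. We call a prime $p>Q$ *good* if it divides none of the $\det H_a$ and none of the resultants of these minors with the corresponding $f$. These resultants are used only in the analysis.

The product of all these nonzero integers has $(n\beta)^{O(1)}$ bits. Hence a uniformly random prime in $[Z,2Z]$, where $Z$ is a sufficiently large fixed power of $n\beta$, is good with probability at least $9/10$. Such a prime has $O(\log(n\beta))$ bits.

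### 4.2. Recovering short vectors from their residues

We use the following form of lattice reduction. It is proved in Section 5.1.

**Proposition 8.** *Fix $\varepsilon>0$. There are a constant $c_0$ and a deterministic algorithm with the following property. Let $m\ge2$ be a power of two, and let $R\in\mathbb Z^{m\times m}$ satisfy $\|R\|_2,\|R^{-1}\|_2\le2^L$ with $L\ge m$. In $O(m^{3+\varepsilon}L^{1+\varepsilon})$ bit operations, the algorithm finds a basis $b_1,\dots,b_m$ of $R\mathbb Z^m$ such that, for every $X$, each lattice vector of norm at most $X$ is an integer combination of the $b_i$ of norm at most $2^{c_0m}X$.*

To work in dimension $O(\nu)$ instead of $n$, we compress by a random matrix, in the spirit of Chen and Storjohann (2005). Only residues will be available, so we need the next lemma. Write $\langle x\rangle$ for the distance from $x$ to $\mathbb Z$.

**Lemma 9.** *Let $\Theta\ge\max\{n,9\}$ be an integer, let $\theta\in\mathbb R^n$, and let $\pi$ be uniform in $\{0,\dots,\Theta^2-1\}^n$. Suppose that*
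$$\Pr[\langle\pi\cdot\theta\rangle\le\Theta^{-13}]>3/\Theta .$$
*Then there are reduced fractions $k_j/t_j$ with $|\theta_j-k_j/t_j|\le2\Theta^{-13}$ and $\operatorname{lcm}(t_1,\dots,t_n)\le\Theta$.*

*Proof.* Fix $j$. For some choice of the other coordinates, more than $3\Theta$ values of $\pi_j$ satisfy the inequality. Two of them differ by an integer $t'$ with $1\le t'\le\Theta$, and then $\langle t'\theta_j\rangle\le2\Theta^{-13}$. This gives $k_j/t_j$ with $t_j\le\Theta$.

Suppose that the least common multiple exceeds $\Theta$. Take a minimal set $J$ with $t_J=\operatorname{lcm}_{j\in J}t_j>\Theta$. Then $t_J\le\Theta^2$. Fix the coordinates of $\pi$ outside $J$, and put $\sigma=\sum_{j\in J}\pi_jk_j/t_j$.

The number $\sigma$ is a multiple of $1/t_J$, and it is within $2\Theta^{-10}$ of $\sum_{j\in J}\pi_j\theta_j$. So the event in the hypothesis allows at most one value of $\sigma$ modulo 1. If each $\pi_j$ were uniform modulo $t_j$, that value would have probability $1/t_J$. In fact each residue of $\pi_j$ has probability at most $(1+1/\Theta)/t_j$. The event therefore has probability at most $(1+1/\Theta)^n/t_J<3/\Theta$, a contradiction. ∎

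Let $m$ be the least power of two with $m\ge34\nu$. For the width $g$, let $\Theta$ be the least number of the form $p^{2^j}$ with
$$\Theta\ge m^2nQ\,2^{c_0m+\beta_g},$$
and put $P=\Theta^{16}$. Since $g\le\nu$, we have $\log P=O(n\beta/g)$. Choose a uniformly random $m\times n$ matrix $\Omega$ with entries in $[0,\Theta^2)$. All batches of width $g$ share $\Omega$.

**Algorithm 1. Computing the generators of one batch**

**Input:** A batch $(a,s,g)$, its vectors $y_1,\dots,y_g$, and $p,\Theta,\Omega$.
**Output:** $h=\lceil g/2\rceil$ integer vectors, or failure.

1. Compute modulo $P$ the $n\times gd$ matrix $C$ with columns $A^k\Pi_ay_j$ ($0\le k<d$, $1\le j\le g$), and compute $\Omega C$. Fail if $\Omega C$ does not have full column rank modulo $p$.
2. Apply Proposition 8 to the lattice $\mathcal L=\Omega C\,\mathbb Z^{gd}+P\,\mathbb Z^m$. Keep the basis vectors of norm at most $2^{c_0m}X$, where $X=mn\Theta^22^{\beta_g}$.
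3. Repeat the following $h$ times.
   - (a) Form a combination $x$ of the kept vectors, with random coefficients in $[0,Q)$.
   - (b) Solve $\Omega Cc\equiv x\pmod P$, and put $w=Cc\operatorname{rem}P$.
   - (c) For each $j$, find by continued fractions a reduced fraction $k_j/t_j$ with $t_j\le\Theta$ that is within $2\Theta^{-13}$ of the $j$-th entry of $w/P$. Put $t=\operatorname{lcm}_jt_j$. Fail if some fraction does not exist or if $t>\Theta$.
   - (d) Let $p^v$ be the exact power of $p$ in $t$. Output $z=p^{-v}\bigl(tw-P\,(tk_j/t_j)_j\bigr)$.

In line 2, after a permutation of the coordinates, $\mathcal L$ has a basis $\begin{pmatrix}PE&Y\\0&E\end{pmatrix}$ with entries of $Y$ in $[0,P)$. Thus Proposition 8 applies with $L=O(\log P)$.

**Lemma 10.** *Suppose that $(U,V)$ is regular, $p$ is good, and $C$ has full column rank modulo $p$. With probability at least $1-(n+2)/Q$, Algorithm 1 returns $h$ integer vectors $z$ of length $O(n\beta/g)$ with $s(A)z=0$. Modulo $p$, they form part of a basis of the free $\mathbb F_p[\lambda]/(s)$-module generated by $\Pi_ay_1,\dots,\Pi_ay_g$.*

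*Proof.* The matrix $\Omega C$ is uniformly distributed modulo $p$. So line 1 fails with probability at most $p^{gd-m}\le1/Q$.

There are at most $\Theta^{16\nu}$ vectors $c$ modulo $P$. Suppose that $\theta=Cc/P$ does not satisfy the conclusion of Lemma 9. Then the probability that every entry of $\Omega Cc$ is congruent modulo $P$ to an integer of absolute value at most $\Theta^3$ is at most $(3/\Theta)^m\le\Theta^{-17\nu}$. Except with probability $1/\Theta\le1/Q$, this happens for no such $c$.

In line 3(a), we have $\|x\|_\infty\le mQ2^{c_0m}X\le\Theta^3$. Hence the fractions in line 3(c) exist and $t\le\Theta$. They are unique, and they are convergents by Legendre's criterion.

The vector $p^vz$ is congruent to $tw$ modulo $P$, and its entries are at most $2\Theta^4$ in absolute value. Since $p^v$ divides $\Theta$, the vector $z$ is integral and
$$z\equiv(t/p^v)\,Cc\pmod{\Theta^{15}}. \tag{3}$$
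As $s(A)C\equiv0\pmod P$, we get $s(A)z\equiv0\pmod{\Theta^{15}}$. On the other hand, $\|s(A)\|_\infty\le2^{d\beta}\le\Theta$, so $\|s(A)z\|_\infty\le2\Theta^5$. Therefore $s(A)z=0$.

It remains to prove independence. Identify $c$ with a $g$-tuple of polynomials modulo $P$ and $s$. The map $x\mapsto c$ in line 3(b) is additive on $\mathcal L$. If $c'$ is a short tuple, then $\Omega z(c')$ lies in $\mathcal L$, has norm at most $X$, and is mapped to the residue of $c'$. By Proposition 8, it is an integer combination of the kept vectors.

Since $p$ is good, it follows that, at each root of $s$ in $\overline{\mathbb F}_p$, the tuples of the kept vectors span a space of dimension at least $h$. By the Schwartz–Zippel lemma, the $h$ random combinations are independent at all of these roots, except with probability $hd/Q\le n/Q$.

The ring $\mathbb F_p[\lambda]/(s)$ is a product of local rings. By Nakayama's lemma, these $h$ tuples form part of a basis. Finally, $t/p^v$ is a unit modulo $p$, so (3) transfers this property to the vectors $z$. ∎

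### 4.3. An algorithm for computing all the Jordan chains

**Algorithm 2. Computing a transformation matrix and the Jordan chains**

**Input:** $A\in\mathbb Z^{n\times n}$ and a list of irreducible factors of $\chi_A$.
**Output:** The objects in Theorem 1.

1. Compute candidates for $s_1,\dots,s_r$ by the algorithm of Kaltofen and Villard (2004). Check that they are monic integer polynomials forming a divisibility chain of total degree $n$.
2. Choose $U$, $V$, the vectors of all the batches, and $p$, independently at random.
3. Compute $K_U$ and $K_V$. Check that every $H_a$ is nonsingular modulo $p$.
4. For each $i$ with $d_i>\nu$, compute the vector $w_i$ of Theorem 6.
5. Run Algorithm 1 on every batch. Assign the outputs for the class $s_{a+1}=\dots=s_b$ to $w_{a+1},\dots,w_b$.
6. Compute $A^kw_i$ for $0\le k\le d_i$, and thus $T$. Check that $s_i(A)w_i=0$ for all $i$, and that $T$ is nonsingular modulo $p$.
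7. Compute the bases and chains of Lemma 3.

The algorithm restarts if a step fails or exceeds the time or length bound proved for it. The checks in lines 1 and 6 certify that $AT=TF$, that $T$ is nonsingular, and that $F$ is in Frobenius form. Any output is therefore correct.

**Proposition 11.** *If line 1 finds the invariant factors, then lines 2–6 succeed with probability at least $4/5$. On success, every $w_i$ has length $O(n\beta)$, and the sum of their lengths is $O(n^{3/2}\beta\log n)$.*

*Proof.* Consider a class and its batches in their order of creation. We claim that their outputs, reduced modulo $p$, always form part of a basis of $N_a/N_b$ over $\mathbb F_p[\lambda]/(s)$.

Suppose this holds before a batch of width $g$. At least $g$ basis vectors are still missing, and $\Pi_a$ maps onto $N_a$ modulo $p$. So there are vectors $y_j$ over $\mathbb F_p$ whose projections extend the partial basis by $g$ elements. This property is equivalent to the linear independence of the Krylov iterates in $N_a/N_b$. It is therefore implied by the nonvanishing of a nonzero polynomial of degree at most $gd\le n$ in the $y_j$.

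The earlier outputs do not depend on these $y_j$. Hence the property fails with probability at most $n/Q$. When it holds, $C$ has full column rank modulo $p$, and Lemma 10 extends the partial basis by $h$ elements.

There are at most $n$ batches. Including the choices of $(U,V)$ and $p$, the total probability of failure is at most
$$\frac{2n^2}Q+\frac1{10}+\frac{n(2n+2)}Q\le\frac15 .$$

Outside these events, the vectors of each class generate $N_a/N_b$ modulo $p$. Each vector from line 4 generates $N_{i-1}/N_i$ modulo $p$, by Theorem 6. So the $w_i$ generate $\mathbb F_p^n$ under $A$. Since $s_i(A)w_i=0$, the matrix $T$ is nonsingular modulo $p$.

Line 4 contributes total length $O(\nu n\beta)$. Each batch contributes $O(n\beta)$, and there are $O(\nu\log n)$ batches. ∎

## 5. The time complexity of the algorithm

We use the following theorem of Uznański (2026, Theorem 1.1); see Amanov et al. (2026, Theorem 1.2) for arbitrary fields.

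> Over $\mathbb Q$, we have $\omega(1,1/2,1)=2$. That is, for each $\varepsilon>0$, the product of an $n\times\nu$ matrix and a $\nu\times n$ matrix has bilinear rank $O(n^{2+\varepsilon})$.

Rank is invariant under permutation of the three dimensions. A fixed bilinear scheme, with its denominators cleared and applied recursively, increases lengths by only $O(\log n)$. Splitting into blocks gives the following form.

**(M)** *A product of integer matrices of length $b\le(n\beta)^{O(1)}$, whose three dimensions are $O(n)$, $O(n)$ and $N$ in any order, costs $O^*(n^2b(1+N/\nu))$ bit operations.*

This also covers modular products and, by Kronecker substitution, products of polynomial matrices. In particular, a square product modulo a prime of $O(\log(n\beta))$ bits costs $O^*(n^{5/2})$.

We first estimate the cost of two subroutines. The finite field step in the next lemma adapts, to arbitrary matrices, the use of Frobenius forms and Hankel products for cyclic matrices by Karczmarz and Sankowski (2023).

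**Lemma 12.** *Let $O(n)$ integer vectors $w_j$ be given, each of length $O(n\beta)$, with total length $O(n^{3/2}\beta\log n)$. Let $\ell_j\ge 0$ be integers with $\sum\ell_j=O(n)$. Then all the vectors $A^kw_j$ with $k\le\max\{\ell_j,\nu\}$ can be computed deterministically in $O^*(n^3\beta)$ bit operations.*

*Proof.* Compute $A^\nu$ by repeated squaring, at cost $O^*(n^{5/2}\nu\beta)$. For each $j$ with $\ell_j>\nu$, compute successively the vectors $A^{k\nu}w_j$ with $k\nu\le\ell_j$. There are $O(\nu)$ of them in all, each of length $O(n\beta)$. To multiply one of them by $A^\nu$, cut it into $O(\nu)$ pieces of length $\nu\beta$ and use (M). This costs $O^*(n^2\nu\beta)$ per vector. After adding these vectors to the list, we need only $\nu$ iterates of each vector.

Cut all the vectors into pieces of length $\nu\beta$. There are $O(n\log n)$ pieces, and their first $\nu$ iterates have length $O(\nu\beta)$. By Chinese remaindering with $O(\nu\beta)$ primes of $O(\log(n\beta))$ bits, it suffices to prove the following claim.

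*Modulo such a prime, the matrices $AW,\dots,A^\nu W$ can be computed at cost $O^*(n^{5/2})$ for any $n\times n$ matrix $W$.*

Compute the Frobenius form of $A$ modulo the prime, with a transformation matrix and its inverse. This takes the time of a square product up to logarithmic factors (Storjohann, 2001). It gives generators $x_j$, block orders $\delta_j$, and an expression
$$W=\sum_j\sum_{k<\delta_j}A^kx_j\,\xi_{jk}$$
with row vectors $\xi_{jk}$. Each sequence $(A^kx_j)_k$ can be extended by its scalar recurrence in softly linear time.

Suppose that a part of this sum has the form $W'=\sum_{k<\delta}A^kY\,\Xi_k$, where $\delta\le2\nu$ and $Y$ has $O(n/\delta)$ columns. For $0\le i\le\delta$, the matrix $A^iW'$ is the coefficient of $\lambda^{i+\delta-1}$ in
$$\Bigl(\sum_{k<2\delta}A^kY\lambda^k\Bigr)\Bigl(\sum_{k<\delta}\Xi_k\lambda^{\delta-1-k}\Bigr).$$
By (M), this product costs $O^*(n^2\delta(1+n/(\delta\nu)))=O^*(n^{5/2})$.

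The blocks with $\delta_j>\nu$ form one such part. Take $\delta=\nu$, and let the columns of $Y$ be the vectors $A^{k\nu}x_j$ with $k\nu<\delta_j$.

Group the other blocks according to the power of two $\delta$ with $\delta/2<\delta_j\le\delta$, and let the columns of $Y$ be their generators. Each group is annihilated by its largest invariant factor, which has degree at most $\delta$. The iterates of $W'$ beyond the $\delta$-th therefore follow from a scalar recurrence, at cost $\tilde O(n^2\nu)$. There are $O(\log n)$ groups, which proves the claim. ∎

**Lemma 13.** *Suppose that $K_U$ and $K_V$ are known and that $p$ divides no $\det H_a$. Let $P=p^e$, where $e$ is a power of two and $\log P=O(n\beta)$. Let $y_1,\dots,y_N$ be integer vectors of length $O(\beta)$, with $N\log P=O(n^{3/2}\beta)$. For any indices $a_1,\dots,a_N$, all the vectors $\Pi_{a_j}y_j$ can be computed modulo $P$ in $O^*(n^3\beta)$ bit operations.*

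*Proof.* Reduce $K_U$ and $K_V$ modulo $p,p^2,p^4,\dots,p^e$. Modulo $p$, factor $H=H^-H^+$ into block lower and block upper triangular matrices, and invert the factors. These steps cost $O^*(n^3\beta)$ by classical methods.

Let $J_a$ be the projection onto the first $n_a$ coordinates. Modulo $p$, the matrix $H_a^{-1}$ padded with zeros equals $(H^+)^{-1}J_a(H^-)^{-1}$. So we can solve $N$ systems modulo $p$, with different indices $a_j$, by two matrix products and a separate mask on each column. In the same way, we can apply the matrices $H_{a_j}$ to $N$ columns by two products, using $H={}^tK_UK_V$.

Solve $H_{a_j}x_j\equiv{}^tK_{U,a_j}y_j\pmod{p^e}$ by divide-and-conquer $p$-adic lifting (cf. Dixon, 1982). That is, solve modulo $p^{e/2}$, compute the residual, divide it by $p^{e/2}$, and solve again modulo $p^{e/2}$. By (M), each level of the recursion costs
$$O^*(n^2\log P\,(1+N/\nu))=O^*(n^3\beta).$$
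One more product gives $\Pi_{a_j}y_j=y_j-K_{V,a_j}x_j$. ∎

**A proof of Theorem 1.** The algorithm in line 1 succeeds with probability bounded below by a positive constant. By Proposition 11, the expected number of attempts is bounded. We estimate the cost of each line of Algorithm 2.

- **Lines 1–3.** Line 1 costs $O^*(n^3\beta)$ by Kaltofen and Villard (2004). Line 2 is negligible. Line 3 uses Lemma 12 for $A$ and ${}^tA$, and elimination modulo $p$.

- **Line 4.** Work modulo a power $P$ of $p$, with $\log P=O(n\beta)$, that exceeds twice the bound on the entries in Theorem 6. Lemma 13 gives the fewer than $\nu$ vectors $\tilde v_i$. Lemma 12, applied to their integer representatives, gives $A^k\tilde v_i$ for $k<d_i$. The inner products ${}^tu_iA^k\tilde v_i$ determine $\rho_i$ by one polynomial product. Compute the polynomials $\rho_1\cdots\rho_{i-1}\operatorname{rem}s_i$ successively, and form the linear combinations $w_i$. These last steps take $\tilde O(n^2)$ operations modulo $P$.

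- **Line 5.** There are $O(\log n)$ widths. Fix one width $g$.
  - There are at most $6\nu g$ vectors $y_j$, and $\log P=O(n\beta/g)$. Lemmas 13 and 12 give all the matrices $C$ at cost $O^*(n^3\beta)$.
  - These matrices have at most $2n$ columns in all, and $\Omega$ has $O(\nu)$ rows. By (M), all the products $\Omega C$ cost $O^*(n^3\beta)$.
  - For one batch, elimination on $\Omega C$ and lattice reduction cost $O^*(\nu^3n\beta)$. The $h$ products $Cc$ cost $\tilde O(hn\nu\log P)=\tilde O(n^2\nu\beta)$, and the continued fractions cost less. So each of the at most $6\nu$ batches costs $O^*(n^{5/2}\beta)$.

- **Line 6.** Proposition 11 gives the hypotheses of Lemma 12. The checks take $\tilde O(n^3\beta)$ further bit operations. The matrix $T$ has length $O(n\beta)$.

- **Line 7.** The multiplicities $\ell_i$ for all supplied factors are found by $O(n)$ trial divisions, each of cost $\tilde O(n^2\beta)$. Each component of $\varphi_i$ is obtained by one polynomial product from $s_i$ and a row of $T$. A remainder tree reduces it modulo all the $f^{\ell_i}$.

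  We then proceed as in van der Hoeven and Lecerf (2017). The residue of a polynomial modulo $f^\ell$ determines, for $j=\lfloor\ell/2\rfloor$, its residue modulo $f^j$ and the residue of its $j$-th derivative modulo $f^{\ell-j}$. Recursion gives all the $p_i^{(k)}$.

  Each polynomial kept in the recursion is a remainder of a derivative of $\varphi_i$ by a monic polynomial whose roots have modulus at most $2^\beta$. Its length is therefore $O(n\beta)$. Each component of $\varphi_i$ costs $\tilde O(d_in\beta)$, and the total is $\tilde O(n^3\beta)$.

Summing these bounds proves the theorem. ∎

**Remark.** The theorem on rectangular multiplication enters only through (M). Without it, the same proof gives the exponent $1+\omega(1,1/2,1)$, which is less than $3.05$ by Le Gall (2012).

### 5.1. The time complexity of lattice reduction

Reduction by segments goes back to Schönhage (1984) and Koy and Schnorr (2001). Neumaier and Stehlé (2016) gave a recursive algorithm of cost $O(m^{4+\varepsilon}L^{1+\varepsilon})$, which is too large here. The faster recursive algorithms of Kirchner et al. (2021) and Ryan and Heninger (2023) have heuristic analyses. We follow this recursive scheme, use a variant of the "drop" of Ryan and Heninger, and prove the bound that we need.

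**A proof of Proposition 8.** For a basis $b_1,\dots,b_k$ with Gram–Schmidt vectors $b_i^*$, call $r_i=\log_2\|b_i^*\|$ its *profile*. Call $\max_{i\le j}(r_i-r_j)$ its *drop*.

Putting a basis of a sublattice in echelon form shows that a sublattice of rank $i$ has logarithmic covolume at least $r_{j_1}+\dots+r_{j_i}$ for some $j_1<\dots<j_i$. This has two consequences for a basis of drop at most $\eta$.

- **(a)** The sum $r_1+\dots+r_i$ exceeds the least logarithmic covolume in rank $i$ by at most $i\eta$. Indeed, $j_u\ge u$ for each $u$.
- **(b)** If another basis has its profile in $[x,y]$, then this one has its profile in $[x-\eta,y+\eta]$. Indeed, the cases of rank $1$ and $k-1$ give $r_1\ge x$ and $r_k\le y$.

*The procedure.* Let $q_0$ be the least power of two with $q_0\ge\max\{4,m^\varepsilon\}$. We define a recursive procedure that transforms a basis of dimension $k$, a power of two, into one of drop at most $\eta(k)$. For $k=2$, use fast Gauss reduction (Schönhage, 1991), with $\eta(2)=1$.

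For $k>2$, put $q=\min\{q_0,k\}$ and $l=k/q$, and divide the indices into $q$ segments of $l$ indices each. The current basis $R$ is kept exactly. A *step on pair $t$* consists of the following operations.

1. Compute an upper triangular dyadic matrix $\tilde R$ with $\frac34\|Rx\|\le\|\tilde Rx\|\le\frac54\|Rx\|$ for all real $x$.
2. Size-reduce $\tilde R$.
3. Call the procedure on the diagonal block of $\tilde R$ that belongs to segments $t$ and $t+1$.
4. Apply both unimodular transformations to $R$.

Projected norms are minima over affine spaces, so they are distorted by the same factors as the norm. Hence, after the step, the true profile on these two segments has drop at most $\eta'=\eta(2l)+1$. The rest of the profile is unchanged.

A *round* performs the steps on pairs $1,\dots,q-1$ and then on pairs $q-1,\dots,1$. After each round, compute a new $\tilde R$. If its drop is at most $10q\eta'+1$, size-reduce and stop. Thus we may take $\eta(k)=10q\eta'+2$, and the procedure continues only if the true drop exceeds $10q\eta'$.

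We have $\eta(k)/k\le44\,\eta(2l)/(2l)$, and the recursion has depth $O(1/\varepsilon)$. Therefore $\eta(m)=O(m)$.

*The number of rounds.* Put $S_t=r_1+\dots+r_{tl}$. Only a step on pair $t$ changes $S_t$, and by (a) it increases $S_t$ by at most $l\eta'$. Let $S_t$ and $S_t'$ be the values before and after a round, and put $\delta_t=\max\{0,S_t-S_t'\}/l$. We claim that, after the round,
$$\max(\text{segment }t)\le\min(\text{segment }t+1)+3\eta'+\delta_t. \tag{4}$$

For $t=1$, this follows from the last step. Let $t\ge2$. Let $\mu$ be the mean of segment $t$ just after the forward step on pair $t-1$. At that moment, segment $t-1$ has maximum at most $\mu+\eta'$. It is not changed again before the backward step on pair $t-1$.

Just after the backward step on pair $t$, segment $t+1$ has its final values. Let $y$ be their minimum. At that moment, segment $t$ has maximum at most $y+\eta'$, and its mean is $\mu-(S_t-S_t')/l$. Hence $\mu\le y+\eta'+\delta_t$.

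So segments $t-1$ and $t$ are both bounded by $y+2\eta'+\delta_t$ before the backward step on pair $t-1$. By (b), this step gives (4).

Each segment ends the round with drop at most $\eta'$. Let $\Gamma\ge0$ be $\sum_{t<q}S_t$ minus the sum of the least logarithmic covolumes in ranks $l,2l,\dots,(q-1)l$. Let $\Gamma'$ and $\Delta$ be its value and the drop after the round. We have $\delta_t\le(S_t-S_t')/l+2\eta'$. Chaining (4) and using (a), we obtain
$$\Delta\le5q\eta'+(\Gamma-\Gamma')/l,\qquad \Gamma'\le q^2l\Delta .$$
If the procedure continues, then $\Delta>10q\eta'$, and so
$$\Gamma-\Gamma'\ge l\Delta/2\ge\max\{1,\ \Gamma'/(2q^2)\}.$$
If the initial profile lies in $[-L',L']$, then initially $\Gamma\le2q^2lL'$. Hence there are $O(q^2\log(mL'))$ rounds and $O(q^3\log(mL'))$ steps.

*Precision and cost.* By (b), each step widens the range of the profile by $O(m)$. Since the depth is bounded, every profile in the recursion lies in $[-\Lambda,\Lambda]$ for some $\Lambda=O(q_0^3L\log L)$.

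A size-reduced triangular matrix with such a profile, and its inverse, have norm $2^{O(\Lambda)}$. This applies to the input of every recursive call and, up to a constant distortion, to its output. So all the transformations, all the current bases, and their inverses have norm $2^{O(\Lambda)}$.

Householder QR factorization is backward stable (Higham, 2002, Theorem 19.4). With $O(\Lambda)$ bits of precision, it therefore gives $\tilde R$ as required. Apart from its recursive call, a step takes $O(k^3)$ operations on numbers of $O(\Lambda)$ bits. The cost $\tau(k)$ satisfies
$$\tau(k)=O(q^3\log L)\bigl(\tau(2k/q)+\tilde O(k^3\Lambda)\bigr),\qquad\tau(2)=\tilde O(\Lambda).$$
Thus $\tau(m)=\tilde O(q_0^3m^3\Lambda)=\tilde O(q_0^6m^3L)$. Rescaling $\varepsilon$ gives the stated cost.

Finally, let a nonzero lattice vector of norm at most $X$ have its last nonzero coefficient at index $j$. Then $\|b_j^*\|\le X$, so $\|b_i^*\|\le2^{\eta(m)}X$ for all $i\le j$. The final size reduction gives $\|b_i\|\le2\sqrt m\,2^{\eta(m)}X$ for all $i\le j$. This completes the proof. ∎

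### 5.2. A proof of Proposition 2

Let $n=2k$, and use coordinates $x_1,\dots,x_k,y_1,\dots,y_k$. Define $A$ by
$$x_j\mapsto(2j-1)x_j,\qquad y_1\mapsto2^b(x_1+\dots+x_k),\qquad y_i\mapsto2^by_{i-1}\quad(i\ge2),$$
where each rule gives the new value of that coordinate. The eigenvalues are $0$ and the simple eigenvalues $\alpha=2j-1$ for $1\le j\le k$. Up to a scalar, the eigenvector for $\alpha$ has $x=e_j$ and $y_i=(2^b/\alpha)^i$.

After multiplication by any nonzero rational number, the $2$-adic valuation of $y_i$ is $v+ib$ for some $v$. Writing $y_i$ as a fraction takes at least $|v+ib|$ bits. Since $\sum_{i=1}^k|v+ib|\ge b\lfloor k^2/4\rfloor$, the $k$ eigenvectors take at least $kb\lfloor k^2/4\rfloor$ bits. Note that $\beta=\Theta(b)$ for this matrix. ∎

## 6. Concluding remarks

We have shown that, once the irreducible factors of the characteristic polynomial are given, the Jordan chains of any integer matrix can be computed in almost the time needed to write them down in the worst case. A transformation matrix to the Frobenius form is obtained within the same bound, without any factorization. The computation uses no arithmetic in algebraic extension fields beyond polynomial remainders.

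The result is asymptotic. It relies on fast rectangular matrix multiplication, and the algorithm has not been implemented. The formula of Theorem 6 does not depend on fast multiplication, and may be useful by itself for controlling coefficient growth.

Three questions remain open here: whether the algorithm can be made deterministic, whether the factor $(n\beta)^\varepsilon$ can be replaced by logarithmic factors, and whether the same method is optimal for matrices with polynomial entries, the extension suggested by Tajima et al. (2022).
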